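# Stability of Integral Solutions to Systems $Ax\le b$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an integral matrix whose absolute row sums are at most 2. De Pina and Schrijver solve $Ax\le b$ in integers by rounding a half-integral solution. We ask how far the computed solution must travel, in $\ell_1$-norm, when $A$ is fixed and $b$ decreases while an integral solution exists. For $n$ variables in $[0,1]$, a half-integral solution need travel at most $n/2$. We show that there are matrices with $O(n)$ rows for which every deterministic algorithm that sees only the current system can be made to move its integral solution by $\Omega(n^2)$. For planar systems the bound is $\Omega(n^{3/2})$. Both bounds are tight. With random choices that are independent of the sequence of right-hand sides, expected distance $O(n\log^2 n)$ suffices for every such $A$. This is optimal up to one logarithmic factor, and it fails for row sums 3.

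*Key words and phrases:* rounding, 2-satisfiability, Tucker's lemma, separator, matrix scaling.

## 1. Introduction

Fix an integral $m\times n$-matrix $A=(a_{ij})$ with

$$\sum_{j=1}^n|a_{ij}|\le 2\qquad(i=1,\dots,m),\tag{1}$$

fix integral vectors $l\le h$, and put $N:=\sum_j(h_j-l_j)$. A *solution for $b$* is a vector $x$ with $Ax\le b$ and $l\le x\le h$. An integral vector $b$ is *feasible* if it has an integral solution, and a *chain* is a sequence $b^0\ge b^1\ge\dots\ge b^T$ of feasible vectors. This note concerns the problem:

*given:* $A$, $l$ and $h$;

*find:* a *rule*, that is, a solution $z(b)$ for each feasible $b$, whose *variation*
$$\sum_{t=1}^T\|z(b^t)-z(b^{t-1})\|_1$$
is small on every chain.

Every deterministic algorithm for solving such systems defines a rule, whatever its running time. A *random rule* is a probability distribution on rules. Its expected variation is taken on a chain fixed in advance.

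De Pina & Schrijver [1992] find an integral solution by one shortest path computation, which gives a half-integral solution, followed by a rounding step. The rounding step is a 2-SAT problem and takes linear time (Even, Itai & Shamir [1976]). So in running time these systems are no harder than systems of differences $x_j-x_k\le b_i$. For differences, the componentwise largest solution is an integral rule of variation at most $N$. Under (1), the shortest path computation gives a half-integral rule of variation at most $N/2$.

We show that this stability cannot be carried through any deterministic rounding step. On the unit cube, every integral rule for a certain matrix with $O(n)$ rows has variation $\Omega(n^2)$, on a chain along which $(\frac12,\dots,\frac12)$ remains a solution. More generally, we associate a matrix with each graph and determine its least possible variation up to a factor $O(\log n)$ (Theorem 1). We then construct, for every $A$ satisfying (1), a random integral rule of expected variation $O(N\log^2N)$, regardless of the number of rows and the length of the chain (Theorem 2). No such rule exists in general for row sums 3 (Theorem 3).

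The closest earlier work that we know is the following. Bubeck, Klartag, Lee, Li & Sellke [2020] study rules that select a real point from each of a sequence of nested convex bodies. Maintaining a 2-colouring of a growing graph is the case of equations $x_j+x_k=1$. There a logarithmic overhead is necessary and, for algorithms with memory, sufficient (Azar, Machluf, Patt-Shamir & Touitou [2022]; see also Rajaraman & Wasim [2024]). Our $\Omega(n\log n)$ bound for random rules is the standard argument from that setting. Schutt & Stuckey [2010] treat the insertion of inequalities satisfying (1), but measure running time. We know of no earlier lower bound beyond $n\log n$ for rules on the unit cube, and of no subquadratic upper bound independent of $m$, even for 2-SAT.

## 2. A stable half-integral solution

We use the digraph of de Pina & Schrijver [1992], with the bounds placed on the arcs leaving the source. Its vertices are a source and the $2n$ expressions $\pm x_j$. Write each nonzero row as $\alpha+\beta\le c$, where $\alpha,\beta$ are such expressions, possibly equal; a row $\pm x_j\le b_i$ is doubled first. The row gives arcs $(-\beta,\alpha)$ and $(-\alpha,\beta)$ of length $c$. The source has an arc of length $h_j$ to $x_j$ and one of length $-l_j$ to $-x_j$.

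If $b$ is feasible, there is no negative cycle. Let $\pi(\alpha)$ be the distance from the source to $\alpha$, and put $x_j^*:=(\pi(x_j)-\pi(-x_j))/2$.

**Proposition 1** *The map $b\mapsto x^*$ is a half-integral rule of variation at most $N/2$.*

**Proof.** Adding $\pi(\alpha)\le\pi(-\beta)+c$ and $\pi(\beta)\le\pi(-\alpha)+c$ shows that $x^*$ satisfies $\alpha+\beta\le c$. Every solution satisfies $\alpha\le\pi(\alpha)$, so $[-\pi(-x_j),\pi(x_j)]$ is a nonempty subinterval of $[l_j,h_j]$. Along a chain this interval shrinks, and its midpoint $x^*_j$ moves by at most half the loss in length. ■

## 3. Systems associated with a graph

Let $G$ be a graph with $n$ vertices. The matrix $A_G$ has a column for each vertex, the two rows $\pm x_v$ for each vertex $v$, and the four rows $\pm x_u\pm x_v$ for each edge $uv$. With $A_G$ we always use the bounds $0\le x\le1$. Let $\operatorname{var}(G)$ be the least number such that some integral rule for $A_G$ has variation at most $\operatorname{var}(G)$ on every chain.

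Call a row *idle* if its right-hand side is its maximum on the cube. By lowering the right-hand sides of two idle rows we can impose $x_u=x_v$ or $x_u+x_v=1$ on an edge. By lowering one we can fix a variable.

A *separator* of $G$ is a set of vertices whose deletion leaves no component with more than $n/2$ vertices. Let $s(G)$ be the least size of a separator.

For $\sigma,\sigma'\in\{0,1,-1\}^n$ write $\sigma\preceq\sigma'$ if $\sigma'$ agrees with $\sigma$ wherever $\sigma$ is nonzero. Let $\Sigma$ be the set of nonzero such vectors. We use the lemma of Tucker [1946] in the form given by Matoušek [2004]:

*If $\lambda:\Sigma\to\{\pm1,\dots,\pm k\}$ satisfies $\lambda(-\sigma)=-\lambda(\sigma)$, and $\lambda(\sigma)\ne-\lambda(\sigma')$ whenever $\sigma\preceq\sigma'$, then $k\ge n$.*

**Proposition 2** *For every integral rule $z$ for $A_G$ there is a chain with $s(G)$ steps, in each of which $z$ changes in more than $n/2$ coordinates. The vector $(\frac12,\dots,\frac12)$ is a solution for all members of the chain but the last.*

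**Proof.** Put $s:=s(G)$. For $\sigma\in\Sigma$, let $b(\sigma)$ impose the equation
$$\sigma_u(2x_u-1)=\sigma_v(2x_v-1)\tag{2}$$
on every edge $uv$ with $\sigma_u\sigma_v\neq0$, and leave all other rows idle. It is feasible: take $x_v=(1+\sigma_v)/2$ on the support of $\sigma$ and $x_v=0$ elsewhere. The vector $(\frac12,\dots,\frac12)$ is also a solution. Moreover $b(-\sigma)=b(\sigma)$, and $\sigma\preceq\sigma'$ implies $b(\sigma)\ge b(\sigma')$.

If $\sigma$ has fewer than $s$ zeros, the subgraph induced by its support has a unique component $K(\sigma)$ with more than $n/2$ vertices. By (2), the number
$$f(\sigma):=\sigma_v\,\bigl(2z_v(b(\sigma))-1\bigr)\in\{1,-1\}$$
is the same for all $v\in K(\sigma)$. For any other $\sigma\in\Sigma$, let $f(\sigma)$ be its first nonzero entry. In both cases $f(-\sigma)=-f(\sigma)$.

Let $r(\sigma)$ be the largest number of terms in a strictly increasing sequence in $\Sigma$ that ends in $\sigma$ and on which $f$ alternates. Then $r(-\sigma)=r(\sigma)$. If $\sigma\preceq\sigma'$ and $f(\sigma)\ne f(\sigma')$, then $r(\sigma)<r(\sigma')$. So Tucker's lemma applies to $\lambda:=f\cdot r$, and gives a sequence $\sigma^1\prec\dots\prec\sigma^n$ on which $f$ alternates (*cf.* Fan [1952]). Necessarily $\sigma^i$ has exactly $n-i$ zeros.

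Let $n-s<i<n$. Then $K(\sigma^i)\subseteq K(\sigma^{i+1})$, and $\sigma^i$ and $\sigma^{i+1}$ agree on $K(\sigma^i)$. As $f(\sigma^i)\neq f(\sigma^{i+1})$, the vectors $z(b(\sigma^i))$ and $z(b(\sigma^{i+1}))$ differ at every vertex of $K(\sigma^i)$. This gives $s-1$ steps.

For the last step, let $x:=z(b(\sigma^n))$, choose $v\in K(\sigma^n)$, and fix the variable of $v$ at $1-x_v$. The complement of $x$ is a solution of the new system. By (2), every integral solution of it differs from $x$ on all of $K(\sigma^n)$. ■

An *elimination forest* of $G$ is a rooted forest on its vertices such that each edge of $G$ joins a vertex to one of its ancestors. The *depth* of a vertex is its number of ancestors, itself included. Let $\tau(G)$ be the least sum of depths in an elimination forest.

**Proposition 3** $\operatorname{var}(G)\ge\tau(G)/(2+2\log_2n)$.

**Proof.** Call the components of $G$ the *pieces* of level 0. From each piece $H$ of level $i$ delete a minimum separator $X_H$ of $H$, and call the remaining components pieces of level $i+1$. A piece of level $i$ has at most $n/2^i$ vertices, so there are at most $1+\log_2n$ levels.

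Arrange each $X_H$ as a path, and hang the pieces of $H-X_H$ below it. This gives an elimination forest in which each vertex of $X_H$ has at most $|H|$ descendants, itself included. Hence
$$\tau(G)\le\sum_H s(H)\,|H|.\tag{3}$$

Choose the level contributing most to this sum. Its pieces are disjoint. Start with all rows idle, and treat these pieces one after another. With all right-hand sides outside the current piece $H$ held fixed, a rule for $A_G$ restricts to a rule for $A_H$, since the rows of the edges leaving $H$ are idle. By Proposition 2 we can continue the chain so as to add at least $s(H)|H|/2$ to the variation. ■

## 4. Choosing a solution by priorities

We return to an arbitrary matrix satisfying (1). As in Hochbaum, Megiddo, Naor & Tamir [1993], introduce a Boolean variable for each statement "$x_j\ge t$" with $t$ integral and $l_j<t\le h_j$. Let $V$ be the set of these $N$ variables. On the unit cube they are the $x_j$ themselves.

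For integral $x$, a row $\alpha+\beta\le c$ says that $\alpha\le t-1$ or $\beta\le c-t$, for every integer $t$. Add the clauses saying that $x_j\ge t+1$ implies $x_j\ge t$. The integral solutions for $b$ then correspond to the satisfying assignments of a 2-SAT formula, and $\ell_1$-distance becomes Hamming distance.

Fix a feasible $b$. A variable in $V$ is *free* if it takes both values among the satisfying assignments, and *forced* otherwise. A literal is free if its variable is. For free literals, write $\alpha\Rightarrow\beta$ if $\beta$ is true in every satisfying assignment in which $\alpha$ is true. A free literal $\alpha$ *decides* a free variable $v$ if $\alpha\Rightarrow v$ or $\alpha\Rightarrow\neg v$. At most one of these holds, and both literals of $v$ decide $v$. Along a chain, $\alpha\Rightarrow\beta$ persists for as long as both literals are free.

Given a linear order on the literals, define the *priority assignment* as follows. A forced variable gets its forced value. A free variable gets the value implied by the first literal that decides it.

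**Proposition 4** *The priority assignment is satisfying.*

**Proof.** Suppose that it violates a clause $\alpha\vee\beta$, where possibly $\alpha=\beta$. If one of these literals were forced to be false, the other would be forced to be true. So both are free. Let $\gamma$ and $\delta$ be the first literals deciding their variables, so that $\gamma\Rightarrow\neg\alpha$ and $\delta\Rightarrow\neg\beta$. The clause gives $\gamma\Rightarrow\beta$ and $\delta\Rightarrow\alpha$. Hence neither of $\gamma,\delta$ precedes the other, and $\gamma=\delta$. But no free literal implies both $\beta$ and $\neg\beta$. ■

**Proposition 5** $\operatorname{var}(G)\le3\tau(G)$.

**Proof.** Take an optimal elimination forest. Order the literals by the depth of their variables, with ties broken in a fixed way, and let $z(b)$ be the priority assignment. We claim that the first literal $\alpha$ deciding a free variable $v$ belongs to an ancestor of $v$.

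Let $\alpha\Rightarrow\beta$, where $\beta$ is a literal of $v$. In the digraph with arcs $(\neg\gamma,\delta)$ and $(\neg\delta,\gamma)$ for each clause $\gamma\vee\delta$, let $R$ be the set of literals reachable from $\alpha$. As $\alpha$ is free, $R$ contains no complementary pair. Making all of $R$ true in a satisfying assignment leaves it satisfying. Doing this to one in which $\beta$ is false shows that $\beta\in R$.

Each literal on a path from $\alpha$ to $\beta$ is implied by $\alpha$ and implies $\beta$, so it is free and decides $v$. The variables on the path induce a connected subgraph of $G$, so one of them is an ancestor of all the others. Since $\alpha$ comes first, this is the variable of $\alpha$. The claim follows.

Now follow a chain. While $v$ is free, its value changes only if its first deciding literal changes. Each proper ancestor $u$ of $v$ causes at most three such changes: each literal of $u$ starts to decide $v$ at most once, and they stop only when $u$ becomes forced. One more change may occur when $v$ becomes forced. So the number of changes of $v$ is at most three times its depth. ■

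We apply these bounds to two classes of graphs. Always $\tau(G)\le n(n+1)/2$, while cubic expanders have $s(G)=\Omega(n)$ (see Hoory, Linial & Wigderson [2006]).

Every planar graph $H$ has $s(H)=O(\sqrt{|H|})$ (Lipton & Tarjan [1979]). So for planar $G$, level $i$ contributes $O(n\sqrt{n/2^i})$ to (3), and $\tau(G)=O(n^{3/2})$. On the other hand, the $k\times k$ grid has $s\ge k/4$, because deleting fewer than $k/4$ vertices leaves a column and more than $3k/4$ rows intact. Adding isolated vertices does not decrease $\operatorname{var}$. We have proved:

**Theorem 1** *For every graph $G$ with $n$ vertices,*
$$\max\Bigl\{\frac{n\,s(G)}2,\ \frac{\tau(G)}{2+2\log_2n}\Bigr\}\le\operatorname{var}(G)\le3\tau(G).$$
*The largest value of $\operatorname{var}(G)$ is $\Theta(n^2)$, both among all graphs and among graphs of maximum degree 3. Among planar graphs it is $\Theta(n^{3/2})$.* ■

## 5. Choosing the priorities at random

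Keeping track of the first element of a growing set under a random order is a familiar device (*cf.* Cohen [1997]). Here the sets do not only grow. A literal may come to decide $\Omega(N)$ variables and then become forced, and this can happen $\Omega(N)$ times. We therefore bias the order against literals that decide too much. The weights are a regularized form of the matrix scaling of Sinkhorn [1964]. Entropy regularization, which is dual to such scaling, was used to stabilize matchings by Kumabe & Yoshida [2023].

Let $N\ge3$ and $L:=\ln N$. Consider arrays of numbers $d(\alpha,v)\in[0,1]$, indexed by a literal $\alpha$ and a variable $v\in V$. Call $d$ *admissible* if $d(v,v)=d(\neg v,v)=1$ for all $v$, and the matrix
$$\mu(u,v):=d(u,v)+d(\neg u,v)\qquad(u,v\in V)$$
is symmetric.

For feasible $b$, put $d_b(\alpha,v):=1$ if $\alpha$ is a literal of $v$ or decides $v$, and $d_b(\alpha,v):=0$ otherwise. This array is admissible. Indeed, for distinct free $u$ and $v$, the entry $\mu(u,v)$ counts the pairs of values that $(u,v)$ takes in no satisfying assignment, and all other off-diagonal entries are 0.

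For admissible $d$, let $\varphi(d)$ be the minimum over $y\in\mathbb R^V$ of
$$\Phi_d(y):=\frac12\sum_{u,v}\mu(u,v)\,w_uw_v+L\sum_vw_v^{-1/L},\qquad\text{where }w_v:=e^{y_v}.$$
Since $\mu(v,v)=2$, this function tends to infinity with $\|y\|$. Its Hessian is positive definite. So the minimizer is unique and, by the implicit function theorem, depends smoothly on $d$. From now on $y$ and $w$ refer to the minimizer. It satisfies
$$\kappa_v:=\sum_u\mu(u,v)\,w_uw_v=w_v^{-1/L}\qquad(v\in V).\tag{4}$$
In particular $2w_v^2\le w_v^{-1/L}$, whence
$$w_v<1\quad\text{and}\quad\kappa_v>1.\tag{5}$$

Give each literal $\alpha$ the weight $w_\alpha$ of its variable. For $v\in V$, let $p_v^d$ be the probability vector on the literals that is proportional to $d(\alpha,v)w_\alpha$.

The random rule is defined as follows. Draw, once, an independent exponential random variable $\xi_\alpha$ of mean 1 for each literal $\alpha$. Given $b$, take the weights belonging to $d_b$, order the literals by increasing $\xi_\alpha/w_\alpha$, and let $z(b)$ be the priority assignment.

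The next proposition is the usual estimate for correlated sampling (*cf.* Kleinberg & Tardos [2002]).

**Proposition 6** *Let $b\ge b'$ be feasible and let $v$ be free for $b'$. The probability that $v$ gets different values for $b$ and $b'$ is at most $\|p_v^{d_b}-p_v^{d_{b'}}\|_1$.*

**Proof.** Call the two vectors $p$ and $p'$, and put $\theta:=\|p-p'\|_1/2$. The first deciding literals minimize $\xi_\alpha/p(\alpha)$ and $\xi_\alpha/p'(\alpha)$ respectively. If they coincide, $v$ keeps its value. A literal $\alpha$ in both supports attains both minima with probability
$$\Bigl(\sum_\beta\max\Bigl\{\frac{p(\beta)}{p(\alpha)},\frac{p'(\beta)}{p'(\alpha)}\Bigr\}\Bigr)^{-1}\ge\frac{\min\{p(\alpha),p'(\alpha)\}}{1+\theta}.$$
The sum over $\alpha$ is at least $(1-\theta)/(1+\theta)\ge1-2\theta$. ■

**Proposition 7** *If $d$ and $d'$ are admissible and $d\le d'$, then*
$$\sum_v\|p_v^d-p_v^{d'}\|_1\le4(1+L)\bigl(\varphi(d')-\varphi(d)\bigr).$$

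**Proof.** Move linearly from $d$ to $d'$, and denote derivatives by dots. Put $g_v:=\sum_u\dot\mu(u,v)w_uw_v\ge0$ and $g:=\sum_vg_v$. Since $y$ is a minimizer, $\dot\varphi=g/2$. Differentiating (4) gives
$$\Bigl(1+\frac1L\Bigr)\kappa_v\,\dot y_v=-g_v-\sum_u\mu(u,v)\,w_uw_v\,\dot y_u.$$
Take absolute values and sum over $v$. By the symmetry of $\mu$, the right-hand sides contribute at most $g+\sum_u\kappa_u|\dot y_u|$. Therefore
$$\sum_u\kappa_u|\dot y_u|\le Lg.\tag{6}$$

The vector $p_v$ is the vector $(d(\alpha,v)w_\alpha)_\alpha$ divided by the sum of its entries, which is $\kappa_v/w_v$. The quotient rule and (5) give
$$\|\dot p_v\|_1\le\frac{2w_v}{\kappa_v}\sum_u\bigl(\dot\mu(u,v)\,w_u+\mu(u,v)\,w_u|\dot y_u|\bigr)\le2g_v+2\sum_u\mu(u,v)\,w_uw_v|\dot y_u|.$$
By (6), the sum over $v$ is at most $2(1+L)g=4(1+L)\dot\varphi$. Integration completes the proof. ■

To *isolate* a variable $v$ in $d$ is to replace by 0 all entries contributing to $\mu(u,v)$ or $\mu(v,u)$ with $u\ne v$. The result is again admissible.

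**Proposition 8** *Every admissible $d$ has $0\le\varphi(d)\le4NL$. Isolating a variable decreases $\varphi$ by at most $5L$.*

**Proof.** Taking all weights equal to $1/N$ gives $\varphi(d)\le1+eNL\le4NL$.

Let $d'$ arise from $d$ by isolating $v$. Take the optimal weights for $d'$, replace $w_v$ by $1/N$, and evaluate $\Phi_d$. The terms not involving $v$ add up to at most $\varphi(d')$. By (5), the others add up to at most $2(N-1)/N+1/N^2+eL\le5L$. ■

Now fix a chain. Pass from $d_{b^{t-1}}$ to $d_{b^t}$ by first isolating, one at a time, the variables that become forced in this step. The resulting array is at most $d_{b^t}$, because implications between free literals persist. Then increase it to $d_{b^t}$.

In this way the chain yields a sequence of admissible arrays in which consecutive terms are comparable. The function $\varphi$ is monotone, so it decreases only at isolations, of which there are at most $N$. By Proposition 8 its total decrease is at most $5NL$, and hence its total increase is at most $9NL$. By Propositions 6 and 7, the expected number of changes of variables that are still free after the change is at most
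$$4(1+L)\cdot14NL\le112NL^2.$$
Each variable changes at most once more, when it becomes forced.

The rule can also be used to round prescribed half-integral solutions. Let $x$ be one for $b$, and round each of its nonintegral coordinates towards $z(b)$, as in Hochbaum et al. [1993]. For small $\varepsilon>0$, the result differs from the solution $x+\varepsilon(z(b)-x)$ by less than $\frac12$ in each coordinate. By (1) and integrality it is a solution too. Its $j$th coordinate is the median of $\lfloor x_j\rfloor$, $\lceil x_j\rceil$ and $z_j(b)$, so it changes by at most twice the change in $x_j$ plus the change in $z_j(b)$. This proves:

**Theorem 2** *Let $A$ satisfy (1) and let $N\ge3$. There is a random integral rule whose expected variation on every fixed chain is at most $113N\ln^2N$. Moreover, any half-integral solutions $x^t$ for the members $b^t$ of the chain can be rounded to integral solutions, using only $x^t$, $b^t$ and the initial random choices, with expected variation at most*
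$$2\sum_t\|x^t-x^{t-1}\|_1+113N\ln^2N.\qquad■$$

Theorem 1 shows that a fair amount of randomness is needed here. Among $k$ rules, one has probability at least $1/k$. So a random rule for $A_G$ supported on $k$ rules has expected variation at least $\operatorname{var}(G)/k$ on some chain. For a cubic expander, the bound of Theorem 2 therefore requires $k=\Omega(n/\log^2n)$.

## 6. Lower bounds for random rules

In both examples below the variables lie in $[0,1]$ and the chain is random, independently of the rule. By averaging, some fixed chain gives at least the same expected variation.

**Proposition 9** *If $G$ is a path with $n=2^k$ vertices, every random integral rule for $A_G$ has expected variation at least $\frac14n\log_2n$ on some chain.*

**Proof.** Start with all rows idle and with each vertex as a block. In round $i=1,\dots,k$, join the blocks in consecutive pairs, one pair at a time. On the joining edge impose $x_u=x_v$ or $x_u+x_v=1$, each with probability $\frac12$. The system stays feasible.

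With probability $\frac12$ the current solution violates the new equation, and then one of the two blocks must change in all its $2^{i-1}$ coordinates. Round $i$ has $n/2^i$ steps, so it contributes at least $n/4$ in expectation. ■

**Proposition 10** *For infinitely many $n$ there is an integral matrix with $n$ columns, $O(n)$ rows and absolute row sums at most 3, for which every random integral rule has expected variation $\Omega(n^2)$ on some chain.*

**Proof.** By Gallager [1963], there are constants $c>0$ and $r$ with the following property. For infinitely many $k$, some binary linear code of length $k$ has dimension and minimum distance at least $ck$, and is defined by at most $k$ parity checks on at most $r$ bits each.

Introduce variables for partial sums modulo 2, so that each check involves at most three variables. There are now $n=O(k)$ variables. Each pattern forbidden by a check is excluded by one inequality with at most three coefficients $\pm1$. Add idle rows $\pm x_j$.

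Choose at least $ck$ positions on which the codewords take all patterns. Fix these bits one at a time, to independent uniformly random values. In each step, with probability $\frac12$, the current codeword must be replaced by another, at distance at least $ck$. So the expected variation is at least $(ck)^2/2$. ■

We do not close the logarithmic gap between Theorem 2 and Proposition 9. Also, Theorem 1 does not cover deterministic algorithms that remember earlier right-hand sides, although the proofs of Propositions 9 and 10 apply to them unchanged. For random rules the results are summarized as follows.

**Theorem 3** *For systems in $n$ variables bounded by 0 and 1, consider the expected variation of the best random integral rule, in the worst case over matrices and fixed chains. For absolute row sums at most 2 it is $\Omega(n\log n)$ and $O(n\log^2n)$. For absolute row sums at most 3 it is $\Omega(n^2)$ for infinitely many $n$.* ■
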